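# Gradient Descent Almost Surely Follows Gradient Flow for All Time on Analytic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorems about gradient flow bear on the training of neural networks only insofar as gradient descent follows the flow. Known guarantees either stop at a finite time or rest on curvature assumptions that must be checked model by model. We remove both restrictions for real analytic objectives. For almost every initialization whose gradient flow trajectory is bounded, gradient descent with any small constant step size $\eta$ stays within $O(\eta)$ of the flow *for all time*. Nothing is assumed about the critical points, and the limit may be a degenerate saddle. Moreover, gradient descent converges to exactly the point that gradient flow reaches from an $O(\eta)$-close initialization. The result covers networks of any depth and width with analytic activations and loss, on any data. Its proof combines the recently established non-oscillation of gradient trajectories with a new stability theorem for subanalytic vector fields.

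## 1 Introduction

Much of the theory of optimization in deep learning concerns *gradient flow*,
$$\theta(0)=\theta_s,\qquad \dot\theta(t)=-\nabla f(\theta(t)),\tag{1}$$
whereas the algorithm that is run is *gradient descent*,
$$\theta_{k+1}=\theta_k-\eta\nabla f(\theta_k).\tag{2}$$
Elkabetz and Cohen [6] asked how far the first can stand in for the second. They showed that the two remain $\epsilon$-close until time $t$ if $\eta$ is of order $\epsilon\, t^{-1}\exp(-\int_0^t m)$, where $m\ge0$ bounds the negative curvature around the trajectory. They controlled this integral for deep linear networks with scalar output and whitened data, and thereby turned a continuous convergence proof into a discrete one.

Two obstacles limit this program. Each new model requires its own curvature estimate. In addition, the permitted step size vanishes as the horizon grows, although questions of convergence and implicit bias concern $t=\infty$.

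We overcome both obstacles for every real analytic $f:\mathbb R^d\to\mathbb R$. For almost every initialization with a bounded trajectory, we prove that there are $C,\eta_0>0$ with
$$\sup_{k\ge0}\|\theta_k-\theta(k\eta)\|\le C\eta\qquad\text{for all }\eta\le\eta_0 .$$
The square and cross-entropy training losses of networks built from linear, polynomial, tanh, sigmoid, softplus, GELU and softmax layers are analytic. With weight decay, all their trajectories are bounded.

The difficulty lies at degenerate critical points, which abound in such losses. Near one of them, negative curvature tends to zero but need not be integrable. A degenerate saddle can also attract a set of positive measure. If that set were riddled with holes, an arbitrarily small discretization error could send gradient descent to a different limit. We show that almost surely neither problem occurs.

### 1.1 Contributions

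We prove that: *(i)* for any globally subanalytic vector field, almost every non-oscillating trajectory passes its asymptotic inequalities on to all nearby trajectories; *(ii)* around almost every bounded trajectory of an analytic gradient flow, total negative curvature is uniformly bounded; *(iii)* gradient descent follows such a trajectory for all time with error $O(\eta)$; and *(iv)* any closed property that the limit of gradient flow has for a dense set of initializations almost surely holds *exactly* for the limit of small-step gradient descent.

### 1.2 Paper Organization

Section 2 states the results we borrow. Section 3 presents the stability theorem, Section 4 applies it to curvature, and Section 5 compares gradient descent with gradient flow. Section 6 discusses earlier work and Section 7 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries: Subanalytic Geometry and Non-Oscillation

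A set is *globally subanalytic* if it is obtained from semialgebraic sets, and from graphs of analytic functions restricted to compact boxes, by Boolean operations, products and projections. A function is globally subanalytic if its graph is. We use three classical facts.

**Fact 1** (see [5]). These sets form an o-minimal structure. In particular, they admit choice functions and finite decompositions into $C^3$ cells on which given functions are $C^3$. The structure is polynomially bounded: a positive globally subanalytic function of $\delta>0$ exceeds some power $\delta^M$ near zero.

**Fact 2** (preparation [14]). Let $F(x,y)$ be globally subanalytic, with $y$ scalar. Its domain has a finite partition into cells such that, on each cell that is open in the $y$-direction,
$$F=A(x)\,|y-L(x)|^{q}\;U\Big(\psi(x),\ \tfrac{\alpha(x)}{|y-L(x)|^{1/p}},\ \beta(x)|y-L(x)|^{1/p}\Big).$$
Here $q\in\mathbb Q$, $p\in\mathbb N$, and $A,L,\psi,\alpha,\beta$ are globally subanalytic, with $y\ne L(x)$ on the cell. The arguments of $U$ range in a compact set near which $U$ is analytic and non-zero.

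**Fact 3** (quasi-convex decomposition [11]). There is a constant $L_n$ such that every globally subanalytic subset of $\mathbb R^n$ is a finite union of globally subanalytic pieces with the following property. Any two points of a piece are joined, within it, by a path of length at most $L_n$ times their distance.

A curve $x(t)$ is *non-oscillating* if, for every globally subanalytic set, it is either inside the set for all large $t$ or outside it for all large $t$. In the first case we say that the set *contains the tail* of the curve.

**Theorem 1** (convergence and non-oscillation). *Let $f$ be real analytic and let $\theta(\cdot)$ be a bounded solution of (1). Then $\theta(t)$ converges, $\|\theta(t)-\theta(\infty)\|=O(t^{-\gamma})$ for some $\gamma>0$, and $\theta(\cdot)$ is non-oscillating.*

Convergence and its rate are due to Łojasiewicz [15]. Non-oscillation was conjectured by Moussu and Kurdyka and is established in two recent preprints: by Ding [3] for sets cut out by analytic functions, and in [16] in the definable setting, which is the form we use.

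Our measure arguments need countability. Given a globally subanalytic vector field, we fix a *countable* family of globally subanalytic sets that:

- contains the graph of the field and all semialgebraic sets over $\mathbb Q$;
- is closed under Boolean operations, products and projections;
- contains the objects that Facts 2 and 3 provide for each of its members.

Such a family is obtained by closing off countably many times. We call its members, and functions whose graphs are members, *definable*.

## 3 Almost Every Non-Oscillating Trajectory is Stable

The following theorem is our main tool. It uses neither gradient structure nor Theorem 1.

**Theorem 2.** *Let $V$ be a globally subanalytic $C^1$ vector field on an open subset of $\mathbb R^n$, with first component equal to $1$, so that the first coordinate is time. The following holds for almost every initial point whose trajectory exists for all positive times and is non-oscillating.*

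*The tail of the trajectory lies in no definable set with empty interior. Moreover, let $\mathcal C$ be a definable set containing the tail, and let $\ell$ be a definable function tending to $\infty$ along it. Then there are a time $T$ and a neighborhood of the initial point such that every trajectory starting in the neighborhood exists forever, lies in $\mathcal C$ from time $T$ on, and has $\ell\to\infty$.*

**Proof sketch** (for complete proof see Subappendix A.2). Definable functions of the trajectory decay on finitely many scales, such as $e^{-t}$, $1/t$ and $1/\log t$. At the fastest scale, the coordinates split into slow variables, monomials, and variables with complete asymptotic expansions in those two groups. The slow variables obey a lower-dimensional equation up to an exponentially small error, which allows induction.

At each scale, deviations from the expansions admit a quadratic Lyapunov form. If every form indicates contraction, then $\mathcal C$ contains a trapping region around the tail. Otherwise a cone argument confines the tail to one of countably many Lipschitz hypersurfaces. ∎

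## 4 Optimization of Analytic Objectives is Almost Surely Roughly Convex

Write $\theta(t;p)$ for gradient flow started at $p$. The next proposition shows that the favorable curvature sought in [6] is a general feature of analytic objectives. Its uniformity over a neighborhood is what allows an infinite horizon in Section 5.

**Proposition 3.** *Let $f$ be real analytic. For almost every $\theta_s$ with a bounded trajectory, there are a ball $\mathcal U$ centered at $\theta_s$ and constants $T\ge1$, $C,\gamma>0$ and $1<q^-<q<1+\gamma$ such that, for all $p\in\mathcal U$:*

1. *$\|\theta(t;p)\|\le C$ for $t\ge0$, and $\|\ddot\theta(t;p)\|\le Ct^{-2-\gamma}$ for $t\ge T$.*
2. *For $t\ge T$ we have $\nabla^2f(\theta(t;p))=O\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)\,O^\top$, with $O$ orthogonal, $O$ and $\lambda_i$ of class $C^1$ in $(t,p)$, and $\int_T^\infty\|\dot O\|\,dt\le\frac1{16}$. Each $i$ satisfies either $t\lambda_i\le q^-$ for all such $(t,p)$, or $t\lambda_i\ge q$ for all such $(t,p)$.*
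3. *$\displaystyle\int_0^\infty\max\{0,-\lambda_{\min}(\nabla^2f(\theta(t;p)))\}\,dt\le C$. Consequently the maps $\theta(t;\cdot)$ are $e^C$-Lipschitz on $\mathcal U$ for all $t\ge 0$.*

**Proof sketch** (for complete proof see Subappendix A.3). Non-oscillation gives items 1 and 2 along the trajectory of $\theta_s$. They follow from definable inequalities, which Theorem 2 extends to a neighborhood. If item 3 failed, non-integrable negative curvature would extend in the same way. A short segment would then be stretched without bound in an almost constant direction, contradicting item 1. ∎

## 5 Continuous vs. Discrete Optimization: Match Over Infinite Time

**Theorem 4.** *Let $f:\mathbb R^d\to\mathbb R$ be real analytic. Almost every $\theta_s$ with a bounded gradient flow trajectory has a neighborhood, and constants $C,\eta_0>0$ and $q>1$, with the following property. For every $\theta_0$ in the neighborhood and every $\eta\in(0,\eta_0]$, gradient descent satisfies*
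$$\|\theta_k-\theta(k\eta;\theta_0)\|\le C\eta\qquad\text{for all }k\ge0.\tag{3}$$
*Furthermore, there is a point $p_\eta$ with $\|p_\eta-\theta_0\|\le C\eta$ and*
$$\|\theta_k-\theta(k\eta;p_\eta)\|\le C\eta\,(1+k\eta)^{-q}\qquad\text{for all }k\ge0.\tag{4}$$

**Proof sketch** (for complete proof see Subappendix A.4). We compare the iterates with the flow from an unknown point $p$, in the eigenbasis of the Hessian and with weight $t^q$. Contracting components are solved forward in time and the others backward. Brouwer's theorem selects a $p$ that matches the actual initialization, which gives (4). Item 3 of Proposition 3 then gives (3). ∎

The theorem yields a translation principle that needs no model-specific analysis.

**Corollary 5.** *Let $f$ be real analytic, and start both (1) and (2) at a point drawn from a distribution with a density. Almost surely on the event that the flow is bounded:*

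1. *For all small $\eta$, gradient descent converges. Its limit is within $O(\eta)$ of $\theta(\infty)$ and has exactly the same loss.*
2. *For some $\gamma>0$, gradient descent with $\eta\propto\epsilon$ comes within $\epsilon$ of $\theta(\infty)$ in $O(\epsilon^{-1-1/\gamma})$ iterations.*
3. *Let $Z$ be a closed set such that gradient flow converges to a point of $Z$ from a dense set of initializations. Then $\theta(\infty)\in Z$, and for all small $\eta$ the limit of gradient descent lies in $Z$.*

**Proof.** By Proposition 3, the map $p\mapsto\theta(\infty;p)$ is Lipschitz on $\mathcal U$. By (4), gradient descent converges to $\theta(\infty;p_\eta)$, and $p_\eta\in\mathcal U$ for small $\eta$. This gives item 3. It also gives item 1, because an analytic function has finitely many critical values on a compact set and $\mathcal U$ is connected. Item 2 follows from (3) and the rate in Theorem 1. ∎

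For example, $Z$ may be the set of global minimizers, or the set of weights whose matrices have rank at most $r$. Trajectories from the exceptional null set are also realized by gradient descent, once the initialization is adjusted.

**Proposition 6.** *Let $f$ be real analytic and let $\theta(\cdot)$ be any bounded solution of (1). There are $C>0$ and $q>1$ such that, for all small $\eta$, some sequence satisfying (2) obeys $\|\theta_k-\theta(k\eta)\|\le C\eta(1+k\eta)^{-q}$ for all $k\ge0$.*

**Proof sketch** (for complete proof see Subappendix A.5). We repeat the argument for (4) with $p$ held fixed. ∎

**Remark.** The constants depend on $f$ and on the initialization, and our proof does not bound them explicitly. The worst-case example of [6, Appendix B] is consistent with Theorem 4, since its objective is not analytic and changes with the horizon.

## 6 Related Work

The closest work is that of Elkabetz and Cohen [6]. Their bounds are explicit, while ours are not. On the other hand, their convergence guarantee concerns one family of linear networks and matches the flow over a finite horizon, whereas Theorem 4 concerns all analytic objectives and all times.

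Long-time accuracy of discretizations is classical near hyperbolic equilibria and for Morse–Smale systems [7, 18]. Orvieto and Lucchi [17] brought shadowing to optimization, treating strongly convex objectives and non-degenerate saddles. Neural network losses usually violate these hypotheses because their critical points are not isolated.

Absil, Mahony and Andrews [1] and Josz [9] prove that gradient descent converges on analytic and definable objectives, without identifying its limit with that of the flow. Lee et al. [12] show that strict saddles are avoided almost surely. Degenerate saddles need not be avoided, and Corollary 5 shows that both methods almost surely end at the same loss even then.

Our proof adapts several known ideas. Cano, Moussu and Rolin [2] used valuations to reduce three-dimensional vector fields along non-oscillating curves, and the valuation theory of o-minimal fields comes from [4]. Lemma 8 is modeled on the theorem of Grigoriev and Singer [8] on exponents of series solutions. Lemma 9 is an approximate form of Turrittin's decomposition [19], proved with lattice arguments of the kind found in [10]. Subappendices A.3 and A.4 use Levinson's method [13] of asymptotic integration.

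## 7 Conclusion

### 7.1 Summary

For analytic objectives and almost every bounded trajectory, gradient flow describes small-step gradient descent to first order, uniformly in time. In particular, the limits $\eta\to0$ and $t\to\infty$ commute. The reason is that almost every non-oscillating trajectory eventually enters a trapping region on which its asymptotic inequalities persist.

### 7.2 Discussion

Three restrictions remain. The constants are not explicit, so estimates like those of [6] are still needed to control the dependence on network size. Rectified linear activations are not analytic and are not covered. Unbounded trajectories, such as those of unregularized classification on separable data, are not covered either. Extending Theorem 2 to sets defined with the unrestricted exponential function would be a natural first step toward them.

## Appendix A Deferred Proofs

### A.1 Notations

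Let $x(s)$ be a non-oscillating curve in $\mathbb R^n$. Let $K$ be the set of germs at $s=\infty$ of functions $F(x(s))$ with $F$ definable. By definable choice, a first-order statement about elements of $K$ holds in $K$ exactly when it holds for their values at all large $s$. Thus $K$ is a real closed field, and the mean value and Taylor theorems hold for definable functions over $K$. Every element has a limit in $[-\infty,\infty]$, since it is comparable with every rational number. The symbols $O(\cdot)$ and $o(\cdot)$ involve real constants.

For a tuple $b$ in $K$, let $\langle b\rangle$ be the subfield of definable functions of $b$. A tuple is *independent* if no entry is a definable function of the others. It is a *basis* if it also generates $K$. By o-minimality, independent tuples extend to bases.

The curve is *generic* if its tail lies in no definable set with empty interior. In that case $x$ is a basis and every definable function is $C^3$ near the tail. Every basis is then a coordinate system near the tail, and its partial derivatives act on $K$.

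Two positive germs tending to zero have the same *scale* if each is bounded by a positive power of the other. Scales are totally ordered, and smaller germs are called *faster*.

There are finitely many scales. Indeed, by Fact 2, adjoining a generator $y$ creates only germs of the order of $A|y-L|^q$, with $A,L$ in the old field. If one difference $y-L$ has a new order of magnitude, any other $y-L'$ has the order of $y-L$ or of $L-L'$. So the orders of magnitude in $K$ form a $\mathbb Q$-vector space of dimension at most $n$.

### A.2 Proof of Theorem 2

Subsubappendix A.2.1 splits a trajectory into levels. Subsubappendices A.2.2–A.2.4 analyze one level. The unstable and stable cases are treated in A.2.5 and A.2.6, and A.2.7 concludes.

#### A.2.1 Levels

A *system* is a pair $(x,W)$, where $x(s)$ is a generic non-oscillating $C^1$ curve and $W$ is a definable vector field. We require that, for every $\varphi\in K$, the product $\varphi\,\|x'-W(x)\|$ tends to zero and is integrable. We write $W\varphi=\nabla\varphi\cdot W$. The system is *trivial* if all elements of $K$ are bounded.

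Consider a non-trivial system, and choose $m_1\in K$ of the fastest scale. Since $\log m_1\to-\infty$, the element $W\log m_1$ is non-zero and negative. Put
$$D=W/|W\log m_1|,\qquad \sigma=-\log m_1 .$$
Then $Dm_1=-m_1$, and $d\varphi/d\sigma-D\varphi$ is smaller than every power of $m_1$.

Define the valuation $v(\varphi)=\lim\log|\varphi|/\log m_1\in\mathbb R$, with $v(0)=\infty$. For vectors and matrices, $v$ is the minimum over entries. For $\varphi\neq0$, the element $D\varphi/\varphi$ has a limit and equals $d\log|\varphi|/d\sigma$ up to $o(1)$. Hence
$$D\varphi/\varphi\to-v(\varphi),\qquad\text{so}\qquad D\varphi=O(|\varphi|),\quad v(D\varphi)\ge v(\varphi).\tag{5}$$

Choose an independent tuple $a$ of maximal length such that $v$ vanishes on the non-zero elements of $\Bbbk=\langle a\rangle$. If $v(\varphi)=0$, then $v(\varphi-c)>0$ for some $c\in\Bbbk$. Otherwise Fact 2 would show that $v$ vanishes on $\langle a,\varphi\rangle\setminus\{0\}$, contradicting maximality.

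Extend $m_1$ to a tuple $m=(m_1,\dots,m_r)$ of positive germs whose values $\alpha_i=v(m_i)>0$ form a $\mathbb Q$-basis of the value group. By Fact 2, the values on $\langle a,m_1,\dots,m_i\rangle$ are the rational combinations of $\alpha_1,\dots,\alpha_i$. So $b=(a,m)$ is independent. Complete it to a basis $(b,y)$.

Let $\mathcal P$ be the ring of finite sums of *terms* $cM$, where $c\in\Bbbk$ and $M$ is a monomial in $m$ with rational exponents. Distinct monomials have distinct values. Every $\varphi\ne0$ has a unique leading term, characterized by $v(\varphi-cM)>v(\varphi)$.

By (5), there are $W^0,X_i$ with entries in $\Bbbk$, and a rational $\kappa\in(0,1)$, such that
$$Da=W^0(a)+r_0,\qquad D\log m_i=-X_i(a)+r_i,\qquad \|r_0\|,|r_i|\le m_1^\kappa,\qquad X_i\to\alpha_i.\tag{6}$$
Elements of $\Bbbk$ are $e^{o(\sigma)}$, whereas $m_1^\kappa=e^{-\kappa\sigma}$. Therefore $(a,W^0)$, parameterized by $\sigma$, is a system of smaller dimension. We call it the *reduced system*.

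If the reduced system is trivial, then $a$ converges and $W^0=0$, because a non-zero entry of $W^0$ would have a non-zero limit. Otherwise we repeat the construction. The non-trivial systems so obtained are the *levels* of $(x,W)$.

Suppose that $c\in\Bbbk$ is positive and tends to zero. Then $D\log c$ is not integrable in $\sigma$, so it has value $0$. By (5) and (6),
$$W^0\log c<0,\qquad W^0\log c\to0.\tag{7}$$

#### A.2.2 Sectors and Expansions

A *sector* is a set
$$\{(a,m):\ a\in\mathcal C',\ \ 0<m_1\le g(a),\ \ m_1^{\alpha_i^+}\le m_i\le m_1^{\alpha_i^-}\ \text{ for }i\ge2\}.$$
Here $\mathcal C'$ is an open definable set containing the tail of $a$, the function $g$ is positive, continuous and definable, and $\alpha_i^\pm$ are rationals with $0<\alpha_i^-<\alpha_i<\alpha_i^+$.

**Lemma 7.** *Every definable set containing the tail of $b$ contains a sector.*

**Proof.** Pass to an open cell containing the tail. It confines $m_r$ between two functions of $(a,m_1,\dots,m_{r-1})$, possibly infinite. If $r\ge2$, neither has value $\alpha_r$, so each is separated from $m_r$ by a rational power of $m_1$. These separations are definable conditions on the earlier variables, and we use induction on $r$. If $r=1$, the finite bounds lie in $\Bbbk$, so the lower one is non-positive and the upper one is positive. ∎

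**Lemma 8.** *$\mathcal P$ is dense in $K$: for every $\varphi\in K$ and $S\in\mathbb R$, there is $\bar\varphi\in\mathcal P$ with $v(\varphi-\bar\varphi)\ge S$.*

**Proof.** *Step 1: $\mathcal P$ is dense in $\langle b\rangle$.* Adjoin the $m_i$ one at a time. Apply Fact 2 to a function of $m_i$, with coefficients in the preceding field $K'$. We have $v(L)\ne\alpha_i$.

If $v(L)<\alpha_i$, expand in powers of $m_i/L$. If $v(L)>\alpha_i$, the last two arguments of $U$ are bounded and have non-zero value, hence positive value. Expand in these arguments and in $L/m_i$. In both cases the expansion variables have positive value, so Taylor's formula gives approximations of any order by finite sums $\sum_q c_qm_i^q$ with $c_q\in K'$. Induction on $i$ completes the step.

*Step 2: a dimension bound.* Fix $\tau\in\mathbb R$, and put $I_\tau=\{v\ge\tau\}$ and $\mathcal V=\bigcap_{\tau'<\tau}(\mathcal P+I_{\tau'})$. We claim that $\mathcal V/(\mathcal P+I_\tau)$ is finite-dimensional over $\Bbbk$.

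Put $K_i=\langle b,y_1,\dots,y_i\rangle$ and $\mathcal V_i=\mathcal V\cap(K_i+I_\tau)$. By Step 1, $\mathcal V_0=\mathcal P+I_\tau$. It suffices to show that $\dim\mathcal V_{i+1}/\mathcal V_i\le1$.

Write $Y=y_{i+1}$ and $\beta=\sup_{c\in K_i}v(Y-c)$. The supremum is not attained, since a leading term can always be subtracted. If $\beta=\infty$, then $K_i$ is dense in $K_{i+1}$ by continuity, and $\mathcal V_{i+1}=\mathcal V_i$.

Suppose $\beta<\infty$, and consider $F(Y)\in K_{i+1}\setminus K_i$, where $F$ is definable over $K_i$. Apply Fact 2 to $F'$ and $F''$. The centers and cell endpoints lie in $K_i$. Hence $v(F')$ and $v(F'')$ are constant on a ball $\{Y':v(Y'-Y)\ge\beta_1\}$ with $\beta_1<\beta$ rational. The mean value theorem on this ball gives $v(F'')\ge v(F')-\beta_1$. For $c\in K_i$ with $2v(Y-c)-\beta_1>\beta$, Taylor's formula yields
$$v\big(F(Y)-F(c)-F'(c)(Y-c)\big)>v(F')+\beta .$$
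Consequently $\sup_{c'\in K_i}v(F(Y)-c')=v(F')+\beta$. If $F(Y)\in\mathcal V\setminus\mathcal V_i$, this number must equal $\tau$.

Take two such functions $F_1,F_2$ and a common $c$. Choose $\nu\in\Bbbk$ with $v(F_1'(c)-\nu F_2'(c))>\tau-\beta$. Modulo $K_i+I_\tau$, the element $F_1(Y)-\nu F_2(Y)$ equals $(F_1'(c)-\nu F_2'(c))(Y-c')$ for any $c'\in K_i$. This product lies in $I_\tau$ once $v(Y-c')$ is close to $\beta$. The claim follows.

*Step 3: exponents do not accumulate.* Suppose $\varphi$ is not in the closure of $\mathcal P$. Repeated subtraction of leading terms produces non-zero terms $c_iM_i$ whose values $\tau_i$ increase strictly to a finite limit $\tau$. After removing finitely many terms, we may assume $v(\varphi)>\tau-\kappa$.

Let $D_0$ be the derivation of $\mathcal P$ given by $D_0c=W^0c$ on $\Bbbk$ and $D_0m_i=-X_im_i$. It maps each term to a term with the same monomial. By (6), $v(D\psi-D_0\psi)\ge v(\psi)+\kappa$ for $\psi\in\mathcal P$. Hence, for all $j$ and $N$,
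$$v\Big(D^j\varphi-\sum_{i\le N}D_0^j(c_iM_i)\Big)\ge\tau_{N+1}.$$
In particular $D^j\varphi\in\mathcal V$. By Step 2, some finite combination $\sum_j\nu_jD^j\varphi$ lies in $\mathcal P+I_\tau$, with $\nu_j\in\Bbbk$ and $\max_j|\nu_j|=1$. Elements of $\mathcal P$ have finitely many terms, so
$$\sum_j\nu_jD_0^j(c_iM_i)=0\qquad\text{for all large }i.$$
Divide by $c_iM_i$ and let $\sigma\to\infty$. By (5), the non-zero real polynomial $\sum_j(\lim\nu_j)\lambda^j$ vanishes at $\lambda=-\tau_i$ for all large $i$. This is impossible. ∎

#### A.2.3 A Lyapunov Form

Let $\hat K$ be the completion of $K$ with respect to $v$. It is real closed, and $D$ extends to it with $D\varphi=O(|\varphi|)$. Here $O(\cdot)$ means bounded by an integer multiple. For square matrices define
$$A_P=P^{-1}AP-P^{-1}DP.$$
This is the matrix of the equation $D\zeta=A\zeta$ after the change of variables, or *gauge*, $\zeta=Pz$.

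**Lemma 9.** *For every square matrix $A$ over $\hat K$, there are an invertible $P$ over $\hat K$ and a diagonal matrix $J$ with entries $\pm1$ such that*
$$J(A_P+NI)+(A_P+NI)^\top J\succeq2I\qquad\text{for all large integers }N.$$

**Proof.** We first work over $\hat K[\sqrt{-1}]$. By induction on the size $l$ of $A$, we find $P$ such that $A_P$ is diagonal up to $O(1)$ and
$$\|P\|\,\|P^{-1}\|=O(\rho_0^{\,c(l)}),\qquad \rho_0=1+\|A\|,$$
where $c(l)$ depends only on $l$. The case $l=1$ is clear.

If $P$ is diagonal, or if $P$ and $P^{-1}$ are bounded, then $A_P=P^{-1}AP+O(1)$. Subtracting a scalar matrix, we may assume $\operatorname{tr}A=0$. Then $\operatorname{tr}A_P=O(1)$ for every $P$.

By the cyclic vector theorem [10, Ch. 5], some gauge turns $A$ into a companion matrix. Let $\rho$ be the maximum of $1$ and the moduli of its eigenvalues. A further gauge $\mathrm{diag}(\rho^j)$ gives a matrix of norm $O(\rho)$. If $\rho$ is unbounded, this matrix has an eigenvalue of order $\rho$.

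Take a singular value decomposition $USU'$ of the total gauge, with $S=\mathrm{diag}(s_1\ge\dots\ge s_l)$, and put $B=A_U=O(\rho_0)$. Then $S^{-1}BS=O(\rho)$. If $\rho$ is unbounded, $B$ has an eigenvalue of order $\rho$. In all cases $\rho=O(\rho_0)$.

Now replace each ratio $s_i/s_{i+1}$ by $\min\{s_i/s_{i+1},\rho_0\}$. The entries of $S^{-1}BS$ below the diagonal do not grow. Each entry above it is either unchanged or $O(1)$. We obtain a gauge with condition number at most $\rho_0^{l-1}$ whose resulting matrix is $O(\rho)$. If $\rho$ is bounded, we are done.

Otherwise the matrix has bounded trace and an eigenvalue of order $\rho$. Its eigenvalues therefore split into two groups at mutual distance of order $\rho$. The two spectral projections are bounded. So a bounded gauge with bounded inverse brings the matrix to the form $A_d+E$, where $A_d$ has two diagonal blocks and $E=O(1)$ is off-diagonal.

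The equation $A_dY-YA_d=-E$ has a solution $Y=O(\|E\|/\rho)$. The gauge $I+Y$ gives
$$A_d+(I+Y)^{-1}(EY-DY)=A_d+O(\|E\|/\rho).$$
Absorb the diagonal blocks of the error into $A_d$, and repeat until $E=O(\rho^{-c})$, where $c=\max_{j<l}c(j)$. Apply the induction hypothesis to the two blocks, with gauges normalized to have norm $1$. The off-diagonal blocks remain $O(1)$, which completes the induction.

Let $\lambda_j$ be the resulting diagonal entries. Put $J'_{jj}=1$ if $\operatorname{Re}\lambda_j$ is bounded below by an integer, and $J'_{jj}=-1$ otherwise. The Hermitian version of the desired inequality then holds for $J'$ and all large $N$. Set
$$G=\operatorname{Re}(P^{-*}J'P^{-1}),\qquad G_0=\operatorname{Re}(P^{-*}P^{-1})\succ0.$$
Since $A$ is real, we get $-G_0\preceq G\preceq G_0$ and
$$DG+G(A+NI)+(A+NI)^\top G\succeq2G_0 .$$
If $G\zeta=0$, the quadratic form on the left vanishes at $\zeta$, as one sees by differentiating $\zeta^\top G\zeta=0$. So $G$ is non-singular. Diagonalizing $G$ and $G_0$ simultaneously gives a real $\tilde P$ such that $J=\tilde P^\top G\tilde P$ is a diagonal sign matrix and $\tilde P^\top G_0\tilde P\succeq I$. This $\tilde P$ and $J$ satisfy the lemma. ∎

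#### A.2.4 Transversal Coordinates

Below, $\partial$ stands for any of $\partial/\partial a_j$ and $m_i\,\partial/\partial m_i$.

**Lemma 10.** *There are matrices $P,\bar A$ over $\mathcal P$ and a diagonal sign matrix $J$ with the following properties. For every large integer $N$,*
$$J(\bar A+NI)+(\bar A+NI)^\top J\succeq I.\tag{8}$$
*Given such an $N$, let $\bar y$ have entries in $\mathcal P$ and be sufficiently close to $y$. Put $z=m_1^{-N}P^{-1}(y-\bar y)$, and define $E$ by $Dz=(\bar A+NI)z+E(b,z)$. Then, in the basis $(b,z)$:*

1. *$v(\partial_zE)\ge1$, and $v(E(b,\hat z))\ge1$ for every $\hat z$ over $K$ with $\|\hat z\|\le1$;*
2. *if $v(\varphi)\ge\kappa$ and $v(\partial_z\varphi)\ge\kappa$, then $v(\partial\varphi)\ge\kappa$.*

*The value $v(z)$ can be made arbitrarily large by the choice of $\bar y$.*

**Proof.** We first show that $v(\partial\varphi)\ge v(\varphi)$ for $\varphi\in\langle b\rangle$. Take rationals $q_1<v(\varphi)$ and $q_2>v(\partial\varphi)$. By Lemma 7, the inequalities $|\varphi|\le m_1^{q_1}$ and $|\partial\varphi|\ge m_1^{q_2}$ hold on a sector. Within it, we can move $a_j$ by a positive element of $\Bbbk$, or multiply $m_i$ by $2$. The mean value theorem gives $q_1\le q_2$, as needed.

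By Lemma 8, $\partial$ therefore extends continuously from $\langle b\rangle$ to a derivation $\hat\partial$ of $\hat K$ that does not decrease values. Let $(b,z)$ be any basis and $\varphi=F(b,z)$. Passing to the limit in $F(b,\bar z)$, as $\bar z\to z$ with entries in $\mathcal P$, gives
$$\hat\partial\varphi=\partial\varphi+\partial_z\varphi\cdot\hat\partial z .$$
This proves item 2 whenever $v(z)\ge0$.

It also follows that the Jacobian $\partial_b\bar y$ has a limit $\hat y_b$ over $\hat K$ as $\bar y\to y$. In the basis $(b,y)$, define
$$A=\partial_y(Dy)-\hat y_b\,\partial_y(Db).$$
Apply Lemma 9 to $A$. Using Lemma 8, replace $P$ by a close approximation over $\mathcal P$, and choose $\bar A$ over $\mathcal P$ with $v(A_P-\bar A)\ge1$. This gives (8).

We have $Dz=Nz+m_1^{-N}\Gamma$, where
$$\Gamma=D(P^{-1})(y-\bar y)+P^{-1}(Dy-\partial_b\bar y\cdot Db).$$
Hence $\partial_z(Dz)=NI+(\partial_y\Gamma)P$, which tends to $NI+A_P$ as $\bar y\to y$. So $v(\partial_zE)\ge1$ for $\bar y$ close to $y$. By (5), we also have $v(E)\ge1$ once $v(z)$ is large.

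There is an $S$,  independent of $N$ and of $\bar y$ near $y$, such that $\Gamma$ is $C^2$ with $\|\partial_y^2\Gamma\|\le m_1^{-S}$ within distance $m_1^S$ of $y$. For large $N$, on the ball $\|\hat z\|\le1$ we thus have
$$v(\partial_z^2E)\ge N-S+2v(P)\ge1.$$
Taylor's formula completes item 1. ∎

We call the level *stable* if $J=-I$. This includes the case where $y$ is empty.

#### A.2.5 Unstable Case

**Lemma 11.** *Every non-trivial system has a positive $\rho\in K$ and a bounded basis $w=(u,w_1,\dots,w_p)$, divided into blocks, such that $\tilde W=\rho W$ satisfies the following. All gradients are taken in $w$.*

1. *$\tilde Wu=R_0$ and $\tilde Ww_j=A_jw_j+R_j$, where $\nabla R_j=o(1)$ for all $j\ge0$.*
2. *$J_jA_j+A_j^\top J_j\succeq cI$ for a real $c>0$ and diagonal sign matrices $J_j$. These include the matrix $J$ of every level.*
3. *There are positive $h_j\in K$ with $w_j=o(h_j^2)$, such that $h_j$, $h_jA_j$ and their gradients are bounded.*
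4. *Some scalar block has the fastest scale. Some positive scalar block $w_*\to0$ has $\tilde W\log w_*$ tending to a negative real number.*

**Proof.** We may assume $W=D$, and use induction on the number of levels.

If the reduced system is trivial, take $u=a$, $\rho=1$ and $R_0=r_0$. Otherwise take the basis $w'$ and the factor $\rho\in\Bbbk$ given by induction for $(a,W^0)$. Item 4 and (7) show that $\rho\to\infty$. Moreover,
$$\tilde Ww'=\rho W^0w'+\rho\,(\partial_aw')\,r_0,$$
so the old equations change only by the last summand.

Choose a rational $\varepsilon>0$ with $\varepsilon\alpha_i<\kappa$ for all $i$. Add the scalar blocks $m_i^\varepsilon$ and the block $z$ of Lemma 10. They satisfy
$$\tilde Wm_i^\varepsilon=-\varepsilon\rho X_i\,m_i^\varepsilon+\varepsilon\rho\, m_i^\varepsilon r_i,\qquad \tilde Wz=\rho(\bar A+NI)z+\rho E .$$
Item 2 holds with sign $-1$ for $m_i^\varepsilon$ and with $J$ for $z$. Item 4 holds because $m_1^\varepsilon$ has the fastest scale. We retain the old $w_*$, or take $w_*=m_1^\varepsilon$ if the reduced system is trivial.

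Every new remainder has value at least $\kappa$. So does its $z$-derivative when $N$ is large. For $\rho E$ this is Lemma 10, and for the others it follows from $\partial_z\varphi=m_1^N(\partial_y\varphi)P$. By item 2 of Lemma 10, their derivatives in the old coordinates have value at least $\kappa$. Their derivatives in $m_i^\varepsilon$ have value at least $\kappa-\varepsilon\alpha_i>0$. This proves item 1.

For item 3, the coefficient of the block $m_i^\varepsilon$ lies in $\Bbbk$. Take $h$ to be a high power of the old block of fastest scale, or $h=1$ if the reduced system is trivial. For the block $z$, take $h$ to be a high power of $m_1$. Then choose $\bar y$ so that $z=o(h^2)$. ∎

**Lemma 12.** *Suppose some level is not stable. Then there is a definable set $\mathcal B$ containing the tail such that the points whose $\tilde W$-trajectories remain in $\mathcal B$ for all positive times form a null set $\mathcal B^\infty$.*

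**Proof.** Work in the coordinates $w$, and fix a small rational $\delta>0$. Take a bounded open definable set containing the tail on which the relations of Lemma 11 hold, with $\|\nabla R_j\|\le\delta$ and $\|w_j\|\le\delta h_j^2$. Let $\mathcal B$ be a piece of it, given by Fact 3, that contains the tail.

On $\mathcal B$, the $R_j$ are $L_n\delta$-Lipschitz. The functions $h_j$ and $h_jA_j$ are bounded and Lipschitz, with constants independent of $\delta$.

Take $w,\bar w\in\mathcal B$ and put $\Delta=w-\bar w$. Bars denote evaluation at $\bar w$. Fix $j$, and suppose by symmetry that $\bar h_j\le h_j$. Then
$$\|A_j-\bar A_j\|=\Big\|\frac{h_jA_j-\bar h_j\bar A_j}{h_j}+\bar h_j\bar A_j\,\frac{\bar h_j-h_j}{h_j\bar h_j}\Big\|\le\frac{C\|\Delta\|}{\bar h_j^2}.$$
Therefore $A_jw_j-\bar A_j\bar w_j=A_j\Delta_j+O(\delta\|\Delta\|)$.

Along two $\tilde W$-trajectories in $\mathcal B$, the quantity $Q=\sum_j\langle J_j\Delta_j,\Delta_j\rangle-\|\Delta_u\|^2$ consequently satisfies
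$$\dot Q\ge c\sum_j\|\Delta_j\|^2-C\delta\|\Delta\|^2 .$$
If $Q>0$, then $\|\Delta\|^2\le2\sum_j\|\Delta_j\|^2$, so $\dot Q\ge cQ/2$ for small $\delta$. This cannot continue forever in a bounded set. Hence $Q\le0$ for all pairs in $\mathcal B^\infty$.

Some coordinate has sign $+1$. On $\mathcal B^\infty$, that coordinate is a $1$-Lipschitz function of the others. Thus $\mathcal B^\infty$ is null. ∎

#### A.2.6 Stable Case

A *trap* is a set $\mathcal T=\{x\in\Omega:H_1\le0,\dots,H_p\le0\}$, where $\Omega$ is open, the $H_i$ are $C^1$, and all are globally subanalytic. We require that:

- $W$ and $m_1>0$ are $C^1$ on $\Omega$, and the tail satisfies all the inequalities strictly;
- $WH_i<0$ on $\mathcal T\cap\{H_i=0\}$;
- $\mathcal T\cap\{m_1\ge\delta\}$ is compact for each $\delta>0$.

A $W$-trajectory starting in a trap stays there as long as $m_1$ is bounded away from zero.

**Lemma 13.** *If all levels of a non-trivial system are stable, then every definable set $\mathcal C$ containing the tail contains a trap.*

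**Proof.** We may assume $W=D$. Shrink $\mathcal C$ to an open set on which the coordinates $(b,y)$ are valid, $W$ is $C^1$, and the relations and inequalities in (6) hold.

Take $N$ large and $\bar y$ close to $y$. By genericity and Lemma 10 with $J=-I$, the following statement about $b$ holds in $K$:

> Every point with coordinates $(b,\hat z)$, $\|\hat z\|\le1$, lies in $\mathcal C$, and $D\|z\|^2<0$ at those with $\|\hat z\|=1$.

By Lemma 7, the statement holds throughout a sector, with data $\mathcal C',g,\alpha_i^\pm$. Shrink $\mathcal C'$ so that $\alpha_i^-<X_i<\alpha_i^+$ on it. Decrease $g$ so that $g^\kappa$ is smaller than both gaps. By (6), on this sector the field points strictly inward at each of the constraints
$$\|z\|^2\le1,\qquad m_1^{\alpha_i^+}\le m_i\le m_1^{\alpha_i^-}\quad(i\ge2).\tag{9}$$
It remains to add constraints that enforce $a\in\mathcal C'$ and $m_1\le g(a)$.

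Suppose the reduced system is trivial. Then $W^0=0$, and $a$ converges to a point $a_\infty$. This point lies in $\mathcal C'$, because positive elements of $\Bbbk$ are bounded away from zero. For small $\delta$, the single constraint
$$\|a-a_\infty\|^2+m_1^{\kappa/2}\le\delta$$
suffices. Indeed, the derivative of its left side is at most $2\sqrt\delta\,m_1^\kappa-\frac\kappa2m_1^{\kappa/2}<0$.

Otherwise let $m'$ be the chosen germ of fastest scale for the reduced system, and put $\psi=-W^0\log m'$. By (7), applied to $m'$ and then to $\psi$, we have $\psi\to0$, and we may assume that on $\mathcal C'$ these functions are $C^1$ with
$$0<m'\le\tfrac12,\qquad \psi>0,\qquad W^0\psi<0 .$$
By induction, $\mathcal C'$ contains a trap $\mathcal T'$ for $W^0$, with constraints $H_i\le0$.

By compactness and Fact 1, every positive continuous globally subanalytic function on a relatively closed globally subanalytic subset of $\mathcal T'$ exceeds a power of $m'$. So there is an integer $M$ such that, on $\mathcal T'$, the inequality $m_1\le(m')^M$ implies
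$$m_1\le g(a),\qquad m_1^\kappa\|\nabla\psi\|<|W^0\psi|,\qquad m_1^\kappa\|\nabla\log m'\|\le\psi,$$
and also $m_1^\kappa\|\nabla H_i\|<|W^0H_i|$ wherever $H_i=0$.

Add to (9) the constraints
$$a\in\mathcal T',\qquad \psi\le\frac1{4M},\qquad m_1\le(m')^M .$$
By (6), the field points strictly inward at the first two. At the third,
$$D(\log m_1-M\log m')\le-1+2M\psi\le-\tfrac12 .$$
The tail satisfies all constraints strictly. Finally, $m_1\ge\delta$ implies $m'\ge\delta^{1/M}$, which gives the required compactness. ∎

#### A.2.7 Conclusion

There are countably many definable sets with empty interior. There are also countably many null sets $\mathcal B^\infty$ arising from Lemma 12 with $W=V$, since each is determined by a definable set and a definable function. Flow maps are $C^1$ diffeomorphisms onto their images. Hence almost every trajectory avoids all these null sets at all integer times.

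Let $x(t)$ be such a trajectory, defined for all $t\ge0$ and non-oscillating. It is generic, and $(x,V)$ is a system. The system is non-trivial because time is a coordinate.

The tail, after reparameterization, is a $\tilde W$-trajectory. By item 4 of Lemma 11, its $\tilde W$-time is infinite. If some level were not stable, the tail would therefore lie in $\mathcal B^\infty$, which we have excluded. So all levels are stable.

Let $\mu_1=m_1,\mu_2,\dots,\mu_e$ represent all scales of $K$, from fastest to slowest. The ratio $V\log\mu_{j+1}/V\log\mu_j$ cannot be bounded by a positive power of $\mu_j$, since $\log\mu_{j+1}$ would then converge. So for some integer $M$ the tail satisfies
$$V\mu_j<0,\qquad \frac{V\log\mu_{j+1}}{V\log\mu_j}\ge\mu_{j+1}^M,\qquad \min\{x_1,\ell\}\ge\mu_e^{-1/M}.\tag{10}$$
Shrink $\mathcal C$ so that the $\mu_j$ are positive and $C^1$ on it and (10) holds there. Take a trap $\mathcal T\subseteq\mathcal C$ from Lemma 13. At some time $T$, the trajectory $x$ is in the interior of $\mathcal T$. The same then holds for all trajectories with nearby initial points.

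Along each of them, $\mu_1$ decreases. It cannot stay bounded away from zero, since the time coordinate would then remain in a compact set forever. So $\mu_1\to0$ within the trap. The middle inequality of (10) then forces $\mu_2\to0,\dots,\mu_e\to0$ in turn. The last inequality shows that time and $\ell$ tend to infinity within the trap. This proves Theorem 2. ∎

### A.3 Proof of Proposition 3

**A single trajectory.** Let $\theta(\cdot)$ be bounded. Choose an open ball, centered at the origin and of integer radius, that contains its closure. Let $V=(1,-\nabla f)$ on the product of $(0,\infty)$ with this ball.

Apply Theorem 1 to the objective $f(\theta)+u^3/3$, whose extra coordinate evolves as $1/(t+t_0)$. It follows that, for every $t_0>0$, the $V$-trajectory $(t+t_0,\theta(t))$ is non-oscillating.

Its field $K$ is closed under $d/dt$. Indeed, a definable $F$ is $C^1$ on some cell containing the tail, and its derivative along the trajectory is then the definable function $dF\cdot V$. Thus every element of $K$ is eventually monotone.

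If $\varphi=O(t^{-\beta})$ with $\beta>0$ and $\dot\varphi$ is eventually monotone, then $\frac t2|\dot\varphi(t)|\le|\varphi(t/2)|$ for large $t$. Applying this twice to the coordinates of $\theta(t)-\theta(\infty)$ gives $\|\ddot\theta\|=O(t^{-2-\gamma})$. We may take $\gamma$ rational.

By definable choice, diagonalize the Hessian with a definable orthogonal $O$ and eigenvalues $\lambda_1\le\dots\le\lambda_d$. The entries of $O$ are bounded and eventually monotone, so $\|\dot O\|$ is integrable. Each $t\lambda_i$ has a limit in $[-\infty,\infty]$. Choose a rational interval $[q^-,q]\subset(1,1+\gamma)$ containing none of these limits. This proves items 1 and 2 for the single trajectory, with no genericity assumption.

**A neighborhood.** There are countably many balls. By Fubini's theorem, for almost every $\theta_s$ with a bounded trajectory there is a $t_0$ for which Theorem 2 applies.

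Let $1/\ell$ have the slowest scale in $K$. For $\varphi\in K$, the ratio $|\varphi|/(\dot\ell/\ell)$ is either bounded away from zero or bounded by a negative power of $\ell$. So for some rational $\delta>0$,
$$|\varphi|\ge\delta\,\dot\ell/\ell\qquad\text{or}\qquad|\varphi|\le\ell^{-1-\delta}\dot\ell .\tag{11}$$
Integrable germs, such as $\|\dot O\|$, satisfy the second alternative.

Regard time derivatives as definable functions, by applying $V$. Let $\mathcal C$ be an open definable set containing the tail on which:

- $O,\lambda_i,\ell$ are $C^1$, and $\ell,\dot\ell>0$;
- the acceleration bound holds, and the eigenvalue inequalities hold with a margin that absorbs the shift $t_0$ at large times;
- the alternatives of (11) satisfied by $\|\dot O\|$ and by $\max\{0,-\lambda_1\}$ hold.

Theorem 2 provides $\mathcal U$ and $T$. Along every trajectory from $\mathcal U$,
$$\int_T^\infty\ell^{-1-\delta}\dot\ell\,dt\le\ell(T)^{-\delta}/\delta .$$
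Increasing $T$ and shrinking $\mathcal U$ makes this at most $\frac1{16}$. Items 1 and 2 follow. So does the integral bound in item 3, unless $-\lambda_1\ge\delta\dot\ell/\ell$ on $\mathcal C$.

Suppose the latter holds. Then $g(t)=\exp(-\int_T^t\lambda_1)\to\infty$ along every trajectory from $\mathcal U$. Let $e$ be the first column of $O(T;\theta_s)$. Shrink $\mathcal U$ so that $\|O(t;p)-O(T;\theta_s)\|\le\frac18$ for all $t\ge T$.

Along any of these trajectories, let $\zeta$ solve $\dot\zeta=-\nabla^2f\,\zeta$ with $\zeta(T)=e$, and put $\xi=O^\top\zeta/g$. Then
$$\dot\xi=-\mathrm{diag}(\lambda_i-\lambda_1)\,\xi-O^\top\dot O\,\xi .$$
The diagonal matrix is positive semidefinite and annihilates the first basis vector $e_1$, while $O^\top\dot O$ is antisymmetric. Hence $\|\xi\|\le1$ and $\|\xi-e_1\|\le\frac18+\frac1{16}$. It follows that $\langle\zeta(t),e\rangle\ge g(t)/2$.

Integrate this over a short segment in direction $e$ inside the open set $\theta(T;\mathcal U)$. By Fatou's lemma, the distance between the trajectories of its two endpoints tends to infinity. This contradicts item 1.

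Finally, Grönwall's inequality gives $\|\partial_p\theta(t;p)\|\le e^C$. The Lipschitz bound follows because $\mathcal U$ is convex. ∎

### A.4 Proof of Theorem 4

Use the objects of Proposition 3. Let $\theta_0$ lie in the ball concentric with $\mathcal U$ of half its radius. Constants below are independent of $\theta_0$ and $\eta$.

Put $t_k=k\eta$ and $k_0=\lceil T/\eta\rceil$. The finite-time error bound for Euler's method [6, Theorem 3] gives
$$\|\theta_k-\theta(t_k;\theta_0)\|=O(\eta)\qquad\text{for }k\le k_0.\tag{12}$$

For $p\in\mathcal U$ and $k\ge k_0$, put $O_k=O(t_k;p)$, and write a candidate iterate as $\theta(t_k;p)+t_k^{-q}O_k\xi_k$. The recursion (2) becomes
$$\xi_{k+1}=M_k\xi_k+G_k(p,\xi_k),\qquad M_k=(t_{k+1}/t_k)^q\,\mathrm{diag}\big(1-\eta\lambda_i(t_k;p)\big).\tag{13}$$
Here $M_k$ and $G_k$ are continuous in their arguments. For small $\eta$ and $\|\xi\|\le1$,
$$\|G_k(p,\xi)\|\le2\|O_{k+1}-O_k\|\,\|\xi\|+C\eta\,t_k^{-q}\|\xi\|^2+C\eta^2t_k^{q-2-\gamma}.$$
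The three summands come from rotation of the eigenbasis, the second-order remainder of $\nabla f$, and the local truncation error. Since $1<q<1+\gamma$, whenever $\sup_k\|\xi_k\|\le r\le1$ we have
$$\sum_{k\ge k_0}\|G_k(p,\xi_k)\|\le\frac r8+C_1r^2+C_1\eta.\tag{14}$$

Call an index $i$ *fast* if $t\lambda_i\ge q$, and *slow* otherwise. For small $\eta$, the fast entries of $M_k$ lie in $[0,1]$, because $(1+s)^q(1-qs)\le1$ for $s=\eta/t_k$. The slow entries are at least $(1+s)^q(1-q^-s)\ge1$.

Fix $n>k_0$ and put $r=4C_1\eta$. Given $p$ and $\xi=(\xi_k)_{k_0\le k\le n}$ with $\max_k\|\xi_k\|\le r$, solve
$$\xi'_{k+1}=M_k\xi'_k+G_k(p,\xi_k),$$
with the fast components zero at $k_0$ and the slow components zero at $n$. The fast components are solved forward and the slow ones backward, so all multipliers are at most $1$. By (14), for small $\eta$,
$$\max_k\|\xi_k'\|\le2\Big(\frac r8+C_1r^2+C_1\eta\Big)\le r .$$

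Define $p'$ by
$$\theta(t_{k_0};p')=\theta_{k_0}-t_{k_0}^{-q}\,O(t_{k_0};p)\,\xi_{k_0}.$$
By (12) and the local Lipschitz continuity of the backward flow on bounded time intervals, $p'$ is well defined and $\|p'-\theta_0\|\le C_2\eta$.

Thus $(p,\xi)\mapsto(p',\xi')$ continuously maps the compact convex set
$$\{\|p-\theta_0\|\le C_2\eta\}\times\{\max_k\|\xi_k\|\le r\}$$
to itself. Brouwer's theorem gives a fixed point, with first component $p_n$. The corresponding candidate iterates satisfy (2) and equal $\theta_{k_0}$ at $k_0$. They are therefore the actual iterates, and
$$\|\theta_k-\theta(t_k;p_n)\|\le r\,t_k^{-q}\qquad\text{for }k_0\le k\le n .$$

Let $p_\eta$ be a subsequential limit of $p_n$. The last estimate holds with $p_\eta$ for every $k\ge k_0$. Together with (12), this proves (4). Item 3 of Proposition 3 gives $\|\theta(t;p_\eta)-\theta(t;\theta_0)\|=O(\eta)$ uniformly in $t$, which proves (3). ∎

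### A.5 Proof of Proposition 6

The first part of Subappendix A.3 gives items 1 and 2 of Proposition 3 for the given trajectory alone. Hold $p=\theta(0)$ fixed in Subappendix A.4, and apply Brouwer's theorem to $\xi\mapsto\xi'$. For each $n$, this gives a solution of (13) on $[k_0,n]$ bounded by $4C_1\eta$. A diagonal subsequence converges to a solution for all $k\ge k_0$ with the same bound.

For small $\eta$, the map $\theta\mapsto\theta-\eta\nabla f(\theta)$ is invertible near the trajectory, with a $(1+O(\eta))$-Lipschitz inverse. Apply this inverse $k_0$ times to define the earlier iterates. Each step adds an error $O(\eta^2)$, and $k_0\eta\le T+1$. Hence $\|\theta_k-\theta(k\eta)\|=O(\eta)$ for $k\le k_0$ as well. ∎
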